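# A short proof of the finite termination of the delayed weighted gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Raydan proved that, in exact arithmetic, the delayed weighted gradient method minimizes a strictly convex quadratic function in at most $p$ iterations, where $p$ is the number of distinct eigenvalues of the Hessian. We give a short, self-contained proof. It rests on one observation: the two directions along which an iteration updates the gradient are orthogonal to each other and to an earlier Krylov subspace, so a dimension count turns two line searches into a minimization over a whole subspace. In the same setting, the argument gives the exact number of iterations, the $A$-orthogonality of the gradients, and the optimality of the gradient norm.

**Keywords:** Gradient methods, finite termination, Krylov subspace methods, parallel tangents, conjugate residual method.

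## 1 Introduction

The delayed weighted gradient method (DWGM) was introduced by Oviedo [5] for minimizing strictly convex quadratic functions. Andreani and Raydan [2, Theorem 9] proved that, in exact arithmetic and from any initial point, it reaches the minimizer within $p$ iterations when the Hessian $A$ has $p$ distinct eigenvalues. Their proof uses four lemmas of scalar identities and inequalities, a simultaneous induction on two families of orthogonality relations, and a Vandermonde argument. A further induction gives the optimality of the gradient norm. Finite termination was later established for a family of weighted methods [6] and for a preconditioned version [1].

The closest earlier argument concerns the method of parallel tangents (PARTAN) of Shah, Buehler, and Kempthorne [9]. Indeed, DWGM is PARTAN applied to $\frac12\|Ax-b\|_2^2$ in the inner product $u^TAv$. Luenberger and Ye [4, Ch. 9] show that, on quadratics, each PARTAN step reproduces a step of the conjugate gradient (CG) method. Transferring their argument is the shortest route to the theorem that we know from the literature. However, that route relies on the conjugacy of the CG directions and on the expanding subspace theorem, each of which needs its own inductive proof.

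We borrow from the PARTAN argument the observation that the orthogonality produced by the first line search holds along the whole second line. We also use two standard devices: moving $A$ across an inner product, as in the Lanczos process [3], and writing Krylov vectors as polynomials in $A$ [8]. Our contribution is to replace the CG theory by the orthogonal decomposition (3.4) below. The resulting proof involves no auxiliary method and no identities or bounds for the step lengths, and it assumes only elementary linear algebra.

In Section 2, we state the algorithm and interpret it as two projections. In Section 3, we prove finite termination and then deduce the orthogonality and optimality properties. Section 4 contains closing remarks.

## 2 DWGM algorithm

Let $A\in\mathbb{R}^{n\times n}$ be symmetric and positive definite, let $b\in\mathbb{R}^n$, and consider

$$f(x)=\tfrac12x^TAx-b^Tx,\qquad \nabla f(x)=Ax-b.$$

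The unique minimizer of $f$ is $A^{-1}b$. We work in exact arithmetic and with stopping tolerance zero, since a positive tolerance only truncates the sequence of iterates. The algorithm below is that of [2, 5], with the name $d_k$ given to the vector $r_k-g_{k-1}$.

---

**Algorithm 1** DWGM

Given $x_0\in\mathbb{R}^n$, set $x_{-1}=x_0$ and $g_{-1}=g_0=Ax_0-b$. For $k=0,1,\dots$, stop if $g_k=0$, and otherwise compute:

1. $w_k=Ag_k$ and $\alpha_k=g_k^Tw_k/w_k^Tw_k$;
2. $y_k=x_k-\alpha_kg_k$ and $r_k=g_k-\alpha_kw_k$;
3. $d_k=r_k-g_{k-1}$ and $\beta_k=-g_{k-1}^Td_k/d_k^Td_k$;
4. $x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1})$ and $g_{k+1}=g_{k-1}+\beta_kd_k$.

---

Applying the affine map $x\mapsto Ax-b$ in Steps 2 and 4 shows, inductively, that $r_k=Ay_k-b$ and $g_k=Ax_k-b$. It therefore suffices to follow the gradients.

The formulas for $\alpha_k$ and $\beta_k$ say that

$$r_k\perp w_k\qquad\text{and}\qquad g_{k+1}\perp d_k. \tag{2.1}$$

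In other words, $r_k$ is the shortest vector on the line through $g_k$ with direction $w_k$, and $g_{k+1}$ is the shortest vector on the line through $g_{k-1}$ and $r_k$. Nothing else about the step lengths will be used.

## 3 Finite termination of DWGM

We first check that the algorithm never divides by zero. The inequalities involved go back to [5].

**Lemma 1.** *In Algorithm DWGM, if $g_k\neq0$, then $w_k\ne0$, $d_k\neq0$, and $\|g_{k+1}\|_2<\|g_k\|_2$.*

*Proof.* By induction, and because $g_{-1}=g_0$, we may assume that $\|g_k\|_2\le\|g_{k-1}\|_2$. Since $g_k^Tw_k=g_k^TAg_k>0$, we have $w_k\ne0$, and $g_k$ is not the shortest vector on the first line. Thus $\|r_k\|_2<\|g_k\|_2\le\|g_{k-1}\|_2$, which gives $d_k\ne0$. As $r_k$ lies on the second line, $\|g_{k+1}\|_2\le\|r_k\|_2<\|g_k\|_2$. □

Define the nested subspaces

$$L_0=\{0\},\qquad L_k=\operatorname{span}\{Ag_0,A^2g_0,\dots,A^kg_0\}\quad(k\ge1).$$

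Directly from this definition,

$$AL_k\subseteq L_{k+1}\qquad\text{and}\qquad A(g_0+L_k)\subseteq L_{k+1}. \tag{3.1}$$

The next result is the core of the proof.

**Theorem 2.** *Every gradient $g_k$, $k\ge0$, generated by Algorithm DWGM is the shortest vector of $g_0+L_k$. That is,*

$$g_k\in g_0+L_k\qquad\text{and}\qquad g_k\perp L_k. \tag{3.2}$$

*Proof.* For $k=0$ there is nothing to prove. Assume that (3.2) holds up to index $k$ and that $g_k\ne0$. By (3.1), $w_k\in L_{k+1}$, so both $g_{k-1}$ and $r_k$ lie in $g_0+L_{k+1}$. Hence $d_k\in L_{k+1}$ and $g_{k+1}\in g_0+L_{k+1}$. It remains to show that $g_{k+1}\perp L_{k+1}$.

If $k=0$, the nonzero vector $d_0$ spans $L_1$, and (2.1) gives the claim.

Let $k\ge1$. By (3.1), $A$ maps $L_{k-1}$ and $g_{k-1}$ into $L_k$, which is orthogonal to $g_k$. Since $A$ is symmetric and $w_k=Ag_k$, this means that

$$w_k\perp L_{k-1}\qquad\text{and}\qquad w_k\perp g_{k-1}. \tag{3.3}$$

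Consequently, *both $g_{k-1}$ and $r_k$ are orthogonal to $L_{k-1}$ and to $w_k$*:

- $g_{k-1}\perp L_{k-1}$ by (3.2), and $g_{k-1}\perp w_k$ by (3.3);
- $r_k=g_k-\alpha_kw_k\perp L_{k-1}$ by (3.2) and (3.3), and $r_k\perp w_k$ by (2.1).

The same then holds for their linear combinations $d_k$ and $g_{k+1}$. In particular, $w_k$ and $d_k$ are nonzero vectors of $L_{k+1}$ that are orthogonal to each other and to $L_{k-1}$. Since $\dim L_{k+1}\le\dim L_{k-1}+2$, we obtain

$$L_{k+1}=L_{k-1}\oplus\operatorname{span}\{w_k\}\oplus\operatorname{span}\{d_k\}. \tag{3.4}$$

We have just seen that $g_{k+1}$ is orthogonal to the first two summands, and it is orthogonal to the third by (2.1). □

Finite termination follows at once. Write $g_0=v_1+\dots+v_\nu$, where the $v_i$ are nonzero eigenvectors of $A$ belonging to distinct eigenvalues $\lambda_1,\dots,\lambda_\nu$. If $g_0=0$, we take $\nu=0$.

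**Theorem 3.** *For every $x_0\in\mathbb{R}^n$, Algorithm DWGM stops after exactly $\nu$ iterations, with $x_\nu=A^{-1}b$. In particular, if $A$ has $p$ distinct eigenvalues, it reaches $A^{-1}b$ in at most $p\le n$ iterations.*

*Proof.* By Theorem 2, $g_k=0$ if and only if $0\in g_0+L_k$. The elements of $g_0+L_k$ are the vectors

$$q(A)g_0=\sum_{i=1}^{\nu}q(\lambda_i)v_i,$$

where $q$ is a polynomial of degree at most $k$ with $q(0)=1$. Such a vector is zero exactly when $q$ vanishes at $\lambda_1,\dots,\lambda_\nu$. This is impossible for $k<\nu$, and for $k=\nu$ it is achieved by $q(t)=\prod_{i=1}^{\nu}(1-t/\lambda_i)$. Hence the first zero gradient is $g_\nu=Ax_\nu-b$. Finally, $\nu\le p$. □

With the usual convention that the iterates stay constant after the algorithm stops, Theorem 3 gives $x_p=x_n=A^{-1}b$. These are Theorems 9 and 6 of [2].

The other main results of [2], namely Theorems 5 and 10 and Corollary 11, need no further induction. Let

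$$\mathcal K_k=\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\},\qquad V_k=x_0+\operatorname{span}\{x_j-x_{j-1}:1\le j\le k\}.$$

**Corollary 4.** *In Algorithm DWGM, for $1\le k\le\nu$:*

*(a) $g_k^TAg_j=0$ for $0\le j\le k-1$.*

*(b) If $k<\nu$, then $r_k^TAg_j=0$ for $0\le j\le k-2$.*

*(c) $g_k^T(g_j-g_{j-1})=0$ for $1\le j\le k$.*

*(d) $x_k$ is the unique minimizer of $\|\nabla f(x)\|_2$ on $x_0+\mathcal K_k$, and also on $V_k$.*

*Proof.* By (3.1) and (3.2), $Ag_j\in L_{j+1}$ and $g_j-g_{j-1}\in L_j$. Thus (a) and (c) follow from $g_k\perp L_k$. Item (b) follows from $r_k\perp L_{k-1}$, which was shown in the proof of Theorem 2.

For (d), the bijection $x\mapsto Ax-b$ of $\mathbb{R}^n$ carries $x_0+\mathcal K_k$ onto $g_0+L_k$ and sends $x_k$ to $g_k$. The first assertion is therefore Theorem 2. It also shows that $x_j\in x_0+\mathcal K_k$ for all $j\le k$. Hence $x_k\in V_k\subseteq x_0+\mathcal K_k$, which gives the second assertion. □

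## 4 Conclusions and perspectives

The finite termination, orthogonality, and optimality properties of DWGM on strictly convex quadratics all follow from the decomposition (3.4).

Minimizing $\|Ax-b\|_2$ on $x_0+\mathcal K_k$ is the property that characterizes the iterates of the conjugate residual (CR) method and of MINRES [7, 8]. By Corollary 4(d), DWGM generates the same iterates as these methods, in exact arithmetic and from the same initial point. This corrects the remark, in the March 2020 version of [2], that the DWGM and CR sequences differ. In particular, the different gradient norms listed for the two methods in Table 1 of that version cannot arise from the same data. The theorems of [2] are not affected.

The proofs of Lemma 1 and Theorems 2 and 3 use only that $A$ is self-adjoint and positive definite for the inner product in which the two line searches are performed. They therefore remain valid if the inner products in Steps 1 and 3 are replaced by $u^TMv$, with $M$ symmetric positive definite and commuting with $A$, and lengths and orthogonality are understood accordingly. The choice $M=A^{-1}$ recovers the classical finite termination of PARTAN without using the theory of CG. Convex combinations of $A^{-1}$ and $I$ give merit functions of the kind studied in [6].
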